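\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\D}{\mathcal D}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wk}{\rightharpoonup}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{The limit laws of stationary Stokes flow with rigid or highly viscous particles: Closure theorems and optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all limits of the stationary Stokes system in a bounded Lipschitz domain of $\R^n$, $n\ge2$, when the fluid contains particles that are rigid or whose viscosity tends to infinity. The local concentration $\phi$ is prescribed, and no periodicity or separation is imposed. An operator is a limit of the force-to-velocity maps if and only if it is self-adjoint, nonnegative, and dominated by the solution operator of a field of sequential laminates of concentration $\phi$. For $\phi=0$, every symmetric linear law, local or not, that dissipates at least as much as the pure fluid therefore occurs; in dimensions two and three, identical disjoint balls suffice for this. If Neumann holes are allowed as well, every bounded nonnegative self-adjoint operator on $L^2$ occurs. The results hold for both the strain-rate and the full-gradient form of the system. In each case the solutions of the distributed tracking problem converge to those of the limit control problem.
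\end{abstract}

\section{Introduction}
This article is concerned with the range of equations that can be obtained by homogenizing the stationary Stokes system, and with the corresponding limits of an optimal control problem (OCP). The viscosity equals one in the fluid and takes a large value, possibly infinite, in a set of particles. The domain may also be perforated by holes that carry the Neumann condition. Neither the particles nor the holes need to be periodic (see Section \ref{s:dom}).

Many individual limit laws are known. Fixed obstacles give the laws of Stokes, Brinkman or Darcy according to their size \cite{Al}, and Fourier or slip conditions on the holes were treated in \cite{Co,CDE}. Highly viscous fibres give a nonlocal Brinkman law in three dimensions \cite{Br}. Dilute rigid particles give Einstein's effective viscosity, provided that their clustering is controlled \cite{GH,DG}. Our starting point is the work of Garg and Sardar \cite{GS} on the $L^2$ tracking problem for a generalized Stokes system with periodic Neumann holes. There a scalar operator $-\dv(A_\varepsilon\nabla)$ acts on each velocity component separately, and yet the limit equation carries a full fourth-order tensor.\footnote{We do not use the convergence theorem of \cite{GS}. Its limit velocity is stated to be solenoidal, but the cell integral of the divergence of the corrector is a flux through the hole and need not vanish.} All of this coupling comes from incompressibility. We ask how much incompressibility can produce, that is, what the complete list of limit laws is.

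Two kinds of classification are available for related problems. The first allows nonlocal limits and places no constraint on the materials. Limits of scalar diffusion energies are Dirichlet forms \cite{Mo}. In three dimensions, Camar-Eddine and Seppecher identified the closure of the diffusion energies \cite{CS1}, and showed that the closure of the elastic energies contains every objective, nonnegative, lower semicontinuous quadratic form \cite{CS2}. Their constructions use thin fibres, which have no planar counterpart. Indeed, Briane and Casado-D\'iaz proved that equicoercive diffusion energies in the plane have only local limits \cite{BC1}. They proved the same for planar Stokes flow under an $L^1$ bound on the viscosity, and found second-gradient terms without that bound \cite{BC2}.

The second kind fixes the materials and the volume fraction, and asks for the effective tensors of periodic cells. The Hashin--Shtrikman bounds \cite{HS} are attained by sequential laminates \cite{FM,Av}; see \cite{KL} for incompressible phases. For an elastic phase mixed with a rigid or void phase, parts of the set of effective tensors were found in \cite{MBH,MHB,MC}. Bogdan \cite{Bo} has recently completed this description in dimensions two and three: the laminate bound is the only restriction on the tensor.

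The present article gives a classification of both kinds at once. The fluid and the local concentration $\phi$ are fixed, and all limit operators are determined. For every $n\ge2$, and for both the strain-rate operator and the componentwise operator of \cite{GS}, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item Every closed subspace of solenoidal fields is a limit of the spaces of admissible velocities of rigid suspensions whose volume tends to zero (Theorem \ref{t:sub}).
\item Without holes, and with particle viscosity tending to infinity, the limits of the solution operators are exactly the self-adjoint $S$ with $0\le S\le S_{\phi,M}$ for some laminate field $(\phi,M)$. For $n=2,3$ the particles can be balls, and identical balls if $\phi=0$ (Theorem \ref{t:main}).
\item With Neumann holes in addition, every bounded nonnegative self-adjoint operator on $L^2$ is a limit, at any constant fluid fraction $\Theta\in(0,1]$ (Theorem \ref{t:holes}).
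\end{enumerate}
Thus freely suspended identical discs of vanishing total area can give a planar fluid a friction term, a hyperviscosity, or any nonnegative interaction kernel. To our knowledge (ii) is new in every dimension. For the strain-rate operator and $n=3$, (iii) is close to \cite{CS2}. Its new content is the plane and the componentwise operator, which would only give Dirichlet forms if the pressure were removed.

The main difficulty is to impose one linear relation among distant velocities without disturbing the flow otherwise. A long rigid connector cannot do this in the plane, where curves have positive capacity. We use a ladder made of many small bodies, each of which follows the fluid. Neighbouring bodies meet across stacks of thin plates, which slide freely but cannot be compressed, because the fluid is incompressible. The sliding directions on the two rails differ slightly, and this mismatch imposes the relation. Thin slip layers are a known tool \cite{MBH,MHB}, and lowering a response by one load at a time is also the strategy used for tensors in \cite{Bo}. The laminate bound and its attainment are classical; we include proofs adapted to our setting.

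The article is organized as follows. Section \ref{s:dom} fixes the geometry and notation, and Section \ref{s:pb} states the OCP. The a priori bound is proved in Section \ref{s:est}, and the ladders are constructed in Section \ref{s:lad}. Section \ref{s:lim} describes the limit problems, and Section \ref{s:conv} contains the closure theorems.

\section{Domain description and notation}\label{s:dom}
\subsection{Domain description}
Let $n\ge2$ and let $\OO\subset\R^n$ be a bounded connected Lipschitz open set. A \emph{perforated domain} is a connected Lipschitz open set $\Omega=\OO\setminus Y$, where the set of holes $Y\subset\OO$ is compact and may be empty. A \emph{particle} is the image of a closed ball under a smooth diffeomorphism of $\R^n$. A \emph{particle set} $K$ is a finite, possibly empty, union of pairwise disjoint particles contained in $\Omega$. The fluid region $\Omega\setminus K$ is then connected.

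\subsection{Notation}
\begin{itemize}
\item $e(u)$ is the symmetric part of $\nabla u$. The symbol $\D$ denotes either $\nabla$ or $e$; the choice is fixed throughout.
\item $\EE$ is the space of trace-free matrices if $\D=\nabla$, and of symmetric trace-free matrices if $\D=e$. The orthogonal projection of a matrix $\xi$ onto $\EE$ is $[\xi]$.
\item $V=V(\Omega)=\{u\in H^1(\Omega)^n:\ \dv u=0,\ u|_{\partial\OO}=0\}$. By the Poincar\'e and Korn inequalities it is a Hilbert space with norm $\|\D u\|$.
\item $V_K=\{u\in V:\ \D u=0\text{ a.e. in }K\}$.
\item For fields, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $v\otimes v$ is the operator $f\mapsto\langle f,v\rangle v$.
\item For vectors, $a\wedge b=a\otimes b-b\otimes a$. The divergence of a matrix field is taken by rows.
\end{itemize}
We use two standard facts \cite[Chapter III]{Ga}. Smooth compactly supported solenoidal fields are dense in $V(\OO)$. On a bounded connected Lipschitz set, each $g\in L^2$ of mean zero is the divergence of an $H^1_0$ field of norm at most $C\|g\|$ (Bogovski\u\i's lemma).

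The divergence of a skew matrix field is solenoidal. Conversely, a smooth solenoidal field $w$ on a convex set containing $x_0$ satisfies
\begin{equation}\label{e:pot}
w=\dv\Psi,\qquad \Psi(x)=\int_0^1t^{n-2}\,w(x_0+t(x-x_0))\wedge(x-x_0)\,dt .
\end{equation}
If $b$ is a unit vector and $g:\R\to b^\perp$, then
\begin{equation}\label{e:shear}
\dv\big(g(x\cdot b)\wedge b\big)=g'(x\cdot b).
\end{equation}

\section{Problem description and optimality condition}\label{s:pb}
Let $u_d\in L^2(\OO)^n$ and $\tau>0$. We consider the OCP
\begin{equation}\label{e:ocp}
\inf_{\theta\in L^2(\Omega)^n}\Big\{J_{\Omega,K,\mu}(\theta)=\frac12\int_\Omega|u-u_d|^2+\frac\tau2\int_\Omega|\theta|^2\Big\},
\end{equation}
subject to
\begin{equation}\label{e:state}
\left\{\begin{aligned}
-\dv(a\,\D u)+\nabla p&=\theta,\quad \dv u=0&&\text{in }\Omega,\\
(a\,\D u-pI)\eta&=0&&\text{on }\partial Y,\\
u&=0&&\text{on }\partial\OO.
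\end{aligned}\right.
\end{equation}
Here $\eta$ is the unit normal, $a=1$ in $\Omega\setminus K$, and $a=\mu\in[1,\infty]$ in $K$. For $\mu<\infty$ the weak solution is the maximizer of
\begin{equation}\label{e:var}
2\langle\theta,u\rangle-\int_\Omega a|\D u|^2
\end{equation}
over $V$. For $\mu=\infty$ it is the maximizer of $2\langle\theta,u\rangle-\|\D u\|^2$ over $V_K$. With $\D=\nabla$ and $\mu<\infty$, this is the system of \cite{GS} with $A=aI$. With $\D=e$ and $\mu=\infty$, it describes a suspension of rigid particles that are free to translate and rotate.

We write $u=S_{K,\mu}\theta$. The operator $S_{K,\mu}$ is nonnegative and self-adjoint on $L^2(\Omega)^n$, and the maximum in \eqref{e:var} equals $\langle S_{K,\mu}\theta,\theta\rangle$. Let $\iota:V\to L^2(\Omega)^n$ be the compact embedding. Then $S_{K,\mu}=\iota T\iota^*$ with $0\le T\le I$ on $V$. For $\mu=\infty$, $T$ is the orthogonal projection $P_{V_K}$. By compactness,
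\begin{equation}\label{e:cpt}
T_m\to T\text{ in the weak operator topology}\quad\Longrightarrow\quad \iota T_m\iota^*\to\iota T\iota^*\text{ in norm}.
\end{equation}
In particular $S_{K,\mu}\to S_{K,\infty}$ in norm as $\mu\to\infty$, since weak limits of the states lie in $V_K$ and satisfy the weak equation tested on $V_K$.

\medskip\noindent\textbf{Optimality condition.}
The cost is strictly convex and coercive. With $S=S_{K,\mu}$, the optimal control $\bar\theta$, the state $\bar u=S\bar\theta$ and the adjoint state $\bar v=S(\bar u-u_d)$ are characterized by
\begin{equation}\label{e:opt}
\bar\theta=-\bar v/\tau,\qquad\text{that is,}\qquad(\tau+S^2)\bar\theta=Su_d .
\end{equation}

\section{A priori estimates}\label{s:est}
In this section $\Omega=\OO$. For a unit vector $k$, let $\Pi(k)$ be the orthogonal projection of $\EE$ onto $\{[c\otimes k]:c\cdot k=0\}$. Let $\mathcal M$ be the convex hull of these projections. It is compact. It contains the spherical mean $M_0$ of $\Pi$, which is positive definite because the matrices $[c\otimes k]$ with $c\perp k$ span $\EE$. For $\phi\in[0,1]$, $M\in\mathcal M$ and $\xi\in\EE$, put
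\[
W(\phi,M;\xi)=\sup_{\sigma\in\EE}\big\{2\phi\,\sigma:\xi-\phi(1-\phi)M\sigma:\sigma\big\}\in[0,\infty].
\]
This equals $\frac{\phi}{1-\phi}M^{-1}\xi:\xi$ if $\phi<1$ and $M$ is invertible. It is the extra dissipation of a sequential laminate with a rigid core. For measurable $\phi:\OO\to[0,1]$ and $M:\OO\to\mathcal M$, define
\[
\En_{\phi,M}(u)=\int_\OO|\D u|^2+W(\phi,M;\D u),\qquad
\langle S_{\phi,M}f,f\rangle=\sup_{u\in V}\big\{2\langle f,u\rangle-\En_{\phi,M}(u)\big\}.
\]
By Fatou's lemma, $X_{\phi,M}=\{u\in V:\En_{\phi,M}(u)<\infty\}$ is a Hilbert space with norm $\En_{\phi,M}^{1/2}$. Its embedding $j$ into $L^2$ is compact, and $S_{\phi,M}=jj^*$. For $\phi=0$ this is the solution operator $S_0$ of the pure fluid.

\begin{thm}\label{t:bound}
Let $\mu_m\to\infty$, the value $\infty$ being allowed, and let $\one_{K_m}\ws\phi$ in $L^\infty(\OO)$. Along a subsequence, $S_{K_m,\mu_m}$ converges in norm to a self-adjoint operator $S$, and $0\le S\le S_{\phi,M}$ for some measurable $M:\OO\to\mathcal M$.
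\end{thm}
\begin{proof}
Norm compactness follows from \eqref{e:cpt}. Extend $g_m=\one_{K_m}-\phi$ by zero. Then $g_m\wk0$ and $g_m^2\ws\phi(1-\phi)$. We apply the existence theorem for H-measures \cite{Ta} and disintegrate. This gives a subsequence and a measurable family of probability measures $\nu_x$ on the unit sphere such that, for every $\sigma\in C_c(\OO;\EE)$,
\[
\int_{\R^n}\big|\Pi(k/|k|)\widehat{g_m\sigma}(k)\big|^2dk\ \longrightarrow\ \int_\OO\phi(1-\phi)M\sigma:\sigma,\qquad M(x)=\int\Pi\,d\nu_x .
\]
Fix $f$. Let $u_m=S_{K_m,\mu_m}f$, $u=Sf$, and $w_m=u_m-u$, so that $w_m\wk0$ in $V$. The energy bound gives $\one_{K_m}\D u_m\to0$ in $L^2$. Therefore
\[
\int g_m\sigma:\D w_m=\int_{K_m}\sigma:\D u_m-\int_{K_m}\sigma:\D u-\int\phi\,\sigma:\D w_m\ \longrightarrow\ -\int\phi\,\sigma:\D u .
\]
The zero extension of $w_m$ is solenoidal, so $\widehat{\D w_m}(k)$ lies in the complexified range of $\Pi(k/|k|)$. Plancherel's theorem and Young's inequality give
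\[
\liminf\|\D w_m\|^2\ge\int_\OO2\phi\,\sigma:\D u-\phi(1-\phi)M\sigma:\sigma .
\]
By approximation this holds for all bounded measurable $\sigma$, and the supremum of the right side is $\int W(\phi,M;\D u)$. Hence $\En_{\phi,M}(u)\le\liminf\|\D u_m\|^2\le\langle f,u\rangle$. It follows that
\[
\langle Sf,f\rangle\le2\langle f,u\rangle-\En_{\phi,M}(u)\le\langle S_{\phi,M}f,f\rangle.\qedhere
\]
\end{proof}

\section{The method of sliding ladders}\label{s:lad}
The following proposition is the main construction. Part (a) concerns fields that are rigid on each particle, while part (b) produces fields that are constant on each particle. It therefore serves both choices of $\D$.

\begin{prop}\label{p:lad}
Let $G\subset\R^n$ be open and connected. Let $F$ be a smooth symmetric matrix field, supported in the interior of a finite union of pairwise disjoint closed dyadic cubes in $G$, and put $\ell(u)=\int F:\nabla u$. There is a particle in $G$ whose interior $G'$ contains these cubes and has the following property. For all large $m$ there are particle sets $L_m\subset G'$ with $|L_m|\le C/m$, and functionals $\ell_m\to\ell$ in the dual of $H^1(G')^n$, such that:
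\begin{enumerate}[label=(\alph*)]
\item if $u\in H^1(G')^n$ is solenoidal and $e(u)=0$ in $L_m$, then $|\ell_m(u)|\le m^{-1}\|u\|_{H^1(G')}$;
\item if $u\in C^\infty(\overline{G'})^n$ is solenoidal and $\ell_m(u)=0$, there is a solenoidal $z\in H_0^1(G')^n$ with $\nabla(u+z)=0$ in $L_m$ and $\|\nabla z\|\le Cm^{-1/2}\|u\|_{C^2}$.
\end{enumerate}
The constant $C$ is independent of $m$ and $u$.
\end{prop}
\begin{proof}
\textbf{Step 1: The graph.}
Order the cubes. Join the highest corner of each cube to the lowest corner of the next by a simple polygonal arc in $G$, with dyadic vertices and sides parallel to the axes. The arcs can be chosen disjoint and meeting the cubes only at their endpoints, since a chain of cubes and arcs does not disconnect $G$. Let $G'$ be a thin smooth neighbourhood of this chain whose closure is a particle.

Put $H=2^{-m}$ and $h=H/(2m)$. For large $m$, each side of a cube contains an odd number of points of $H\Z^n$. The usual back-and-forth path therefore visits all points of $H\Z^n$ in the cube, starting at the lowest corner and ending at the highest. Together with the arcs, these paths form one simple path in $H\Z^n$. Dividing each of its steps into $2m$ parts gives a simple path $x_0,\dots,x_N$ in $h\Z^n$. The points of $H\Z^n$ on it have even indices, $N$ is even, and
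\begin{equation}\label{e:vol}
Nh^n\le CmH^{-n}h^n\le C/m .
\end{equation}

Consider the ladder graph with vertices $A_k,B_k$ $(0\le k\le N)$ and edges
\[
A_kA_{k+1},\qquad B_kB_{k+1},\qquad A_kB_k .
\]
If $n\ge3$, add for each $k<N$ and $1\le i<j\le n$ a vertex $C_k^{ij}$ joined to $A_k$ and $A_{k+1}$. We draw the graph with straight edges, with $A_k=x_k$, and with the other vertices of index $k$ within distance $h$ of $x_k$.

For $n=2$, the $B_k$ are the vertices of the parallel path at distance $h/4$ to the left, with mitred corners. For $n\ge3$, a vertex $B_k$ or $C_k^{ij}$ is placed at $x_k+ho$. The offset $o$ has length less than $1/4$ and depends only on the type of the vertex and on $x_k/h$ modulo $8\Z^n$. Nearby vertices then have independent offsets. For a generic choice of these finitely many offsets, edges meet only at common vertices.

In both cases there are only finitely many local configurations, up to translation and scaling by $h$. So there is $c=c(n)>0$ such that edges have length at least $ch$, disjoint edges are at least $ch$ apart, and angles are at least $c$. Fix $\rho=c_0h$, with $c_0=c_0(n)$ so small that the $8\rho$-neighbourhoods of two edges meet only within distance $ch/4$ of a common vertex.

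\step{Step 2: The functionals.}
Let $\tilde u(x)$ be the mean of $u$ over the ball $B(x,\rho)$, and let $e_1,\dots,e_n$ be the coordinate vectors. For large $m$ define
\[
\ell_m(u)=H^{n-1}\sum_{x\in H\Z^n}\sum_{i=1}^nF(x)e_i\cdot\big(\tilde u(x+He_i)-\tilde u(x)\big)=\sum_{k=0}^Nf_k\cdot\tilde u(x_k).
\]
Here $f_k=-H^n(\dv F(x_k)+O(H))$ if $x_k\in H\Z^n$, and $f_k=0$ otherwise. Replace $\tilde u(x)$ by the mean of $u$ over the cube of side $H$ centred at $x$. By Poincar\'e's inequality this changes $\ell_m(u)$ by at most $C(H/\rho)^{n/2}H\|\nabla u\|\le Cm^{n/2}2^{-m}\|\nabla u\|$. Hence $\ell_m\to\ell$ in norm.

Since $F$ is symmetric, $\ell_m$ vanishes on rigid motions. In particular $\sum f_k=0$. With $g_k=-\sum_{i\le k}f_i$ we obtain, for arbitrary vectors $U_k$,
\begin{equation}\label{e:abel}
\sum_{k=0}^Nf_k\cdot U_k=\sum_{k=0}^{N-1}g_k\cdot(U_{k+1}-U_k).
\end{equation}

\step{Step 3: The contact directions.}
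Let $q_k=e_1$ for even $k$ and $q_k=e_2$ for odd $k$. Choose $\alpha>0$ with $\alpha\sum|g_k|\le1/4$. Put $p_k=q_k+\alpha g_k$ for $0\le k<N$, and $p_{-1}=p_N=0$. To each edge assign a unit vector $b$, parallel to the nonzero vector in the following table.
\[
\begin{array}{c|c|c|c|c}
A_kA_{k+1}&B_kB_{k+1}&A_kB_k&A_kC_k^{ij}&C_k^{ij}A_{k+1}\\\hline
q_k&p_k&p_k-p_{k-1}&e_i&e_j
\end{array}
\]
Call a family of rigid motions $r_P$, indexed by the vertices, \emph{compatible} if $(r_P-r_{P'})\cdot b\equiv0$ on $\R^n$ for each edge $PP'$.

\smallskip\noindent\emph{Claim 1. Every compatible family satisfies $\sum_kf_k\cdot r_{A_k}(x_k)=0$.}

Put $U_k=r_{A_k}(0)$ and $U_k'=r_{B_k}(0)$. Use \eqref{e:abel} and then, in turn, the first rail, the rungs and the second rail:
\begin{align*}
\alpha\sum f_k\cdot U_k&=\sum p_k\cdot(U_{k+1}-U_k)=-\sum(p_k-p_{k-1})\cdot U_k\\
&=-\sum(p_k-p_{k-1})\cdot U_k'=\sum p_k\cdot(U'_{k+1}-U'_k)=0 .
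\end{align*}
The skew matrices $\Lambda_P=\nabla r_P$ satisfy $(\Lambda_P-\Lambda_{P'})b=0$ on each edge. For $n=2$ this makes them all equal. For $n\ge3$, the two edges at $C_k^{ij}$ show that $\Lambda_{A_k}$ and $\Lambda_{A_{k+1}}$ have the same $(i,j)$ entry. Thus $r_{A_k}(x_k)=U_k+\Lambda x_k$ for a single skew matrix $\Lambda$. Since $\sum f_k\cdot\Lambda x_k=0$, the claim follows.

\smallskip\noindent\emph{Claim 2. If $u$ is smooth and $\ell_m(u)=0$, there is a compatible family of constant vectors $U_P$ with $|U_P-u(P)|\le Ch\|u\|_{C^1}$.}

For even $k$ let $U_k=\tilde u(x_k)$. For odd $k$ let $U_k$ be $U_{k-1}$ with its second component replaced by that of $U_{k+1}$. Then $q_k\cdot(U_{k+1}-U_k)=0$ for all $k<N$. Assign $U_k$ to $A_k$. To $C_k^{ij}$ assign $U_k$ with its $j$-th component replaced by that of $U_{k+1}$. Next put
\[
\lambda_k=-\alpha\sum_{i<k}g_i\cdot(U_{i+1}-U_i),\qquad|\lambda_k|\le Ch\|u\|_{C^1}.
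\]
We have $\lambda_0=0$. Since $f_k=0$ for odd $k$, we also have $\lambda_N=-\alpha\ell_m(u)=0$. Let $d_0=d_N=0$. For $0<k<N$, let $d_k\in\operatorname{span}(e_1,e_2)$ solve
\[
p_{k-1}\cdot d_k=p_k\cdot d_k=\lambda_k .
\]
The matrix of this system is within $1/4$ of a permutation matrix, so $|d_k|\le C|\lambda_k|$. Assign $U_k+d_k$ to $B_k$. The conditions on the rungs hold by construction. On the second rail,
\[
p_k\cdot(U_{k+1}+d_{k+1}-U_k-d_k)=\alpha g_k\cdot(U_{k+1}-U_k)+\lambda_{k+1}-\lambda_k=0 .
\]
This proves Claim 2.

\step{Step 4: Bodies and joints.}
At the midpoint $\bar x$ of each edge, place a closed cylinder of radius $\rho$ and height $2\rho$ with its axis along the edge. We call it a \emph{joint}, and use in it the axial coordinate $s\in[-\rho,\rho]$ and the transverse coordinate $y$. The \emph{body} of a vertex $P$ consists of the closed ball of radius $\rho$ about $P$, the parts of the incident edges between $P$ and their joints, and the end discs of these joints that face $P$. The bodies are connected and pairwise disjoint.

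There are smooth functions $\chi_P$, supported within $Ch$ of $P$ and satisfying $|\nabla^l\chi_P|\le Ch^{-l}$ for $l\le3$, with the following properties.
\begin{itemize}
\item $\chi_P=1$ near the body of $P$, and $\chi_P=0$ near all other bodies.
\item Within distance $\rho/2$ of the joint of $PP'$, the function $\chi_{P'}$ depends only on $s$, $\chi_P=1-\chi_{P'}$, and the other functions vanish.
\end{itemize}
To obtain them, remove the slices $|s|\le\rho/2$ from the $2\rho$-neighbourhood of the graph. One component remains for each vertex. Interpolate the indicators of these components across the slices by a fixed profile in $s/\rho$. Then multiply by a cutoff that is supported in the $2\rho$-neighbourhood and equals one on the $3\rho/2$-neighbourhood.

Now turn each joint so that its axis becomes the assigned vector $b$. For this use a diffeomorphism
\[
x\mapsto\bar x+R(|x-\bar x|/\rho)(x-\bar x),
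\]
where $R$ is a smooth path in $SO(n)$ that equals the required rotation on $[0,3]$ and the identity on $[4,\infty)$. Its derivatives can be bounded independently of the rotation. We transport the bodies and the $\chi_P$ by these maps. All the properties above persist, now with $s=(x-\bar x)\cdot b$.

Finally, for an integer $J$, insert in each joint the discs $\{s=s_i,\ |y|\le\rho\}$, where $s_i=i\rho/J$ and $|i|<J$. Let $L^J$ be the union of all bodies and discs.

\step{Step 5: Proof of (a).}
Fix $m$. We show that, for some $J$, the inequality in (a) holds for every solenoidal $u$ with $e(u)=0$ in a neighbourhood of $L^J$. Otherwise there are such fields $u^J$, of norm one in $H^1(G')$, with $|\ell_m(u^J)|>1/m$. Along a subsequence, $u^J\wk u$ as $J\to\infty$.

Near the body of $P$, the field $u^J$ is a rigid motion. The body contains a ball, so these motions converge to a rigid motion $r_P$. Thus $u=r_P$ on that ball and, in the sense of traces, on the end discs of the body.

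In the joint of $PP'$, take $\psi\in C_c^\infty(\{|y|<\rho\})$. The functions $s\mapsto\int u^J(y,s)\cdot\nabla_y\psi\,dy$ are bounded in $H^1(-\rho,\rho)$. They vanish at every $s_i$, because a rigid motion has zero tangential divergence. Hence they tend to zero uniformly. Incompressibility now gives
\[
\frac d{ds}\int(u\cdot b)\,\psi\,dy=\int u\cdot\nabla_y\psi\,dy=0 .
\]
So $u\cdot b$ has the same trace on the two end discs. For a rigid motion $r$, the affine function $r\cdot b$ does not depend on $s$. Therefore $(r_P-r_{P'})\cdot b\equiv0$. Claim 1 gives $\ell_m(u)=0$, a contradiction.

Fix such a $J$. Then (a) holds for every particle set that contains $L^J$ in its interior.

\step{Step 6: Proof of (b).}
Normalize $\|u\|_{C^2}=1$ and take the vectors $U_P$ from Claim 2. On the ball of radius $Ch$ about $P$, let $\Psi_P$ be the potential \eqref{e:pot} of $U_P-u$ centred at $P$. Then $|\nabla^l\Psi_P|\le Ch^{2-l}$ for $l\le2$. Put
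\[
z_1=\dv\sum_P\chi_P\Psi_P .
\]
The supports have bounded overlap, so $|\nabla z_1|\le C$. Near the body of $P$ we have $u+z_1=U_P$.

Consider the joint of $PP'$. The vector $d=U_{P'}-U_P$ is orthogonal to $b$. By \eqref{e:shear}, the skew field $\Xi=\Psi_{P'}-\Psi_P-s\,d\wedge b$ has zero divergence. Within $\rho/2$ of the joint,
\begin{equation}\label{e:joint}
u+z_1=U_P+(s\chi_{P'})'(s)\,d+\dv(\chi_{P'}\Xi).
\end{equation}
If $n=2$, then $\Xi$ is constant, and the last term is $\chi_{P'}'(s)\,\Xi b$. It depends only on $s$ and is orthogonal to $b$. In this case put $z_2=0$.

If $n\ge3$, we remove the last term. Apply the homotopy formula of the Poincar\'e lemma, centred at $\bar x$, to the closed $(n-2)$-form dual to $\Xi$. It gives a totally antisymmetric tensor $Z$ on $B(\bar x,3\rho)$ with $\sum_k\partial_kZ_{ijk}=\Xi_{ij}$ and $|\nabla^lZ|\le Ch^{3-l}$ for $l\le2$. Write $(Z\nabla\chi)_{ij}=\sum_kZ_{ijk}\partial_k\chi$. Since $\sum_{j,k}\partial_j\partial_k(\chi_{P'}Z_{ijk})=0$, we have
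\[
\dv(\chi_{P'}\Xi)+\dv(Z\nabla\chi_{P'})=0 .
\]
Let $\zeta$ be a standard cutoff, equal to one on $B(\bar x,2\rho)$ and supported in $B(\bar x,3\rho)$. Let $z_2$ be the sum of the fields $\dv(\zeta Z\nabla\chi_{P'})$ over all joints. Then $|\nabla z_2|\le C$, and $z_2$ cancels the last term of \eqref{e:joint}. It vanishes near the bodies, where $\nabla\chi_{P'}=0$.

In both cases, within $\rho/2$ of each joint, $u+z_1+z_2$ is a shear flow $w(s)$ with $w\cdot b$ constant and $|w'|\le C$. It remains to make it constant near the inserted discs. Let $\beta(y)$ be a standard cutoff, equal to one for $|y|\le9\rho/8$ and zero for $|y|\ge5\rho/4$. Let $\omega\in C_c^\infty(-1,1)$ equal one near $0$, and put $t=\rho/(2J)$. Define
\[
z_3=-\sum_{\text{joints}}\ \sum_{|i|<J}\dv\Big(\beta(y)\,\omega\Big(\frac{s-s_i}t\Big)\Big(\int_{s_i}^s\big(w(s')-w(s_i)\big)\,ds'\Big)\wedge b\Big).
\]
The terms have disjoint supports, which avoid the bodies. On each support, the integral and its first two derivatives are $O(t^2)$, $O(t)$ and $O(1)$. Hence $|\nabla z_3|\le C$, independently of $J$. By \eqref{e:shear}, the corrected field equals $w(s_i)$ near the $i$-th disc.

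Put $z=z_1+z_2+z_3$. It is solenoidal, has bounded gradient, and is supported within $Ch$ of the path. By \eqref{e:vol}, $\|\nabla z\|\le Cm^{-1/2}$. Moreover $u+z$ is locally constant on a neighbourhood of $L^J$ that does not depend on $u$. Each body is diffeomorphic to a ball with finitely many rods attached, each ending in a disc. We can therefore thicken the bodies and the discs, inside this neighbourhood, to pairwise disjoint particles. Their union is the required set $L_m$.
\end{proof}

For closed subspaces of $V$, we write $E_m\to E$ if $P_{E_m}\to P_E$ strongly. This is Mosco convergence: each element of $E$ is a strong limit of elements of $E_m$, and all weak cluster points of bounded sequences $u_m\in E_m$ lie in $E$. It is metrizable, since $V$ is separable.

\begin{thm}\label{t:sub}
Let $K$ be a particle set in a perforated domain $\Omega$, and let $E$ be any closed subspace of $V_K$. There are particle sets $K_m\supset K$ with $|K_m\setminus K|\to0$ and $V_{K_m}\to E$.
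\end{thm}
\begin{proof}
Say that $E$ is \emph{attainable from $K$} if the conclusion holds. We use two elementary facts.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $K_m\supset K$, $|K_m\setminus K|\to0$, $E_m$ is attainable from $K_m$, and $E_m\to E$. Then $E$ is attainable from $K$, by a diagonal argument.
\item Suppose that $E_m\to E$, $\ell_m\to\ell$ in $V^*$, and $\ell|_E\ne0$. Then $E_m\cap\ker\ell_m\to E\cap\ker\ell$. Indeed, if $w$ represents $\ell$, the projection onto $E\cap\ker\ell$ is $P_E$ minus the projection onto the line through $P_Ew$.
\end{enumerate}

First let $\ell$ be as in Proposition \ref{p:lad}, with $G=\Omega\setminus K$ and $\ell|_{V_K}\ne0$. The fields in $V_K$ that are smooth on $\overline{G'}$ are dense in $V_K$. To see this, mollify near $\overline{G'}$, glue with a cutoff, and apply Bogovski\u\i's lemma in a connected collar around $\overline{G'}$. Choose such a field $u_*$ with $\ell(u_*)=1$. Subtracting multiples of $u_*$ shows that such fields are also dense in $V_K\cap\ker\ell$.

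If $u\in V_K\cap\ker\ell$ is smooth on $\overline{G'}$, apply (b) to $u-\ell_m(u)u_*/\ell_m(u_*)$. This gives elements of $V_{K\cup L_m}$ that converge strongly to $u$. By (a), weak cluster points of bounded sequences in $V_{K\cup L_m}$ lie in $V_K\cap\ker\ell$. So $V_K\cap\ker\ell$ is attainable from $K$.

These functionals are dense in $V_K^*$. Indeed, the admissible $F$ are dense among the symmetric $L^2$ fields on $G$, so it suffices to check that $u\in V_K$ and $e(u)=0$ in $G$ imply $u=0$. Such a $u$ is rigid on the connected set $G$ and vanishes on $\partial\OO$, so it vanishes in $G$. It is then rigid with zero trace on each particle, so it vanishes there too. By (1) and (2), $V_K\cap\ker\ell$ is attainable from $K$ for every particle set $K$ and every $\ell\in V^*$.

Now suppose that $E$ is attainable through the sets $K_m$, and that $\ell|_E\neq0$. The spaces $V_{K_m}\cap\ker\ell$ are attainable from $K_m$ and converge to $E\cap\ker\ell$. By (1) and induction, every closed subspace of finite codimension in $V_K$ is attainable. An arbitrary closed subspace is the limit of a decreasing sequence of these.
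\end{proof}

The next lemma passes from subspaces to operators. It uses the classical dilation of a positive contraction to a projection \cite{Ha}.

\begin{lem}\label{l:rank}
Let $v_1,\dots,v_r\in V_K$ satisfy $\|\D\sum c_iv_i\|^2\le|c|^2$ for all $c\in\R^r$. There are particle sets $K_m\supset K$ with $|K_m\setminus K|\to0$ and $S_{K_m,\infty}\to\sum v_i\otimes v_i$ in norm.
\end{lem}
\begin{proof}
The Gram matrix $\Gamma$ of the $v_i$ in $V$ satisfies $\Gamma\le I$. Since $V_K$ is infinite-dimensional, it contains orthonormal families $z_1^k,\dots,z_r^k$ that are orthogonal to the $v_i$ and tend weakly to zero as $k\to\infty$. The fields
\[
v_i^k=v_i+\sum_j\big((I-\Gamma)^{1/2}\big)_{ij}z_j^k
\]
are orthonormal in $V$ and tend to $v_i$ in $L^2$. If $E_k$ is their span, then $\iota P_{E_k}\iota^*=\sum v_i^k\otimes v_i^k\to\sum v_i\otimes v_i$ in norm. Apply Theorem \ref{t:sub} and \eqref{e:cpt} to each $E_k$, and take a diagonal sequence.
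\end{proof}

\begin{lem}\label{l:balls}
Let $n\in\{2,3\}$ and let $K$ be a particle set. There are finite unions $K_m\subset K$ of pairwise disjoint closed balls such that $S_{K_m,\infty}\to S_{K,\infty}$ in norm. One can require either that the balls of each $K_m$ have equal radii, or that $|K\setminus K_m|\to0$.
\end{lem}
\begin{proof}
Take the hexagonal packing if $n=2$, and the face-centred cubic packing if $n=3$, with balls of radius $r$. Let $K^r$ be the union of its closed balls that lie in the interior of $K$. Defining $V_{K^r}$ as before, we have $V_K\subset V_{K^r}$.

Let $u\in V_{K^r}$ equal the rigid motions $R_1,R_2$ on two balls that touch at $x_*$. At distance $|y|$ from the line of centres, the gap has width at most $2|y|^2/r$. Integrating across the gap gives
\[
\int|\nabla u|^2\ge\frac r2\int_{\{y\in\R^{n-1}:\,|y|<r/2\}}\frac{|R_1(x_*)-R_2(x_*)+O(|y|)|^2}{|y|^2}\,dy .
\]
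Since $n\le3$, this forces $R_1(x_*)=R_2(x_*)$. If $\D=\nabla$, the means of $u$ on the two balls therefore agree. If $\D=e$, their components along the direction $t$ of the line of centres agree.

Let $u^r\in V_{K^r}$ and $u^r\wk u$ as $r\to0$. On each Voronoi cell of the packing, replace $u^r$ by its mean over the ball. By Poincar\'e's inequality, these step functions converge to $u$ in $L^2_{\rm loc}$ inside $K$. Passing to the limit in their difference quotients gives $\partial_tu=0$, respectively $t\cdot e(u)t=0$, in $K$ for every contact direction $t$. For both packings the matrices $t\otimes t$ span the symmetric matrices. Thus $u\in V_K$, and $V_{K^r}\to V_K$.

The same convergence holds for any sets between $K^r$ and $K$. So, if desired, we can add finitely many disjoint balls that fill $K$ up to measure $r$, by Vitali's covering theorem. Finally multiply all radii by $\lambda<1$, which makes the balls disjoint. As $\lambda\uparrow1$, the corresponding spaces decrease to the space for $\lambda=1$. A diagonal sequence and \eqref{e:cpt} complete the proof.
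\end{proof}

\section{Limit optimal control problems}\label{s:lim}
Let $S$ be a bounded nonnegative self-adjoint operator on $L^2(\OO)^n$, and let $\Theta\in(0,1]$. The associated limit OCP is
\begin{equation}\label{e:lim}
\inf_{\theta\in L^2(\OO)^n}\Big\{J_S(\theta)=\frac\Theta2\int_\OO|S\theta-u_d|^2+\frac{\tau\Theta}2\int_\OO|\theta|^2\Big\}.
\end{equation}
Its optimal triplet $(\bar\theta,\bar u,\bar v)$ is again characterized by \eqref{e:opt}. For measurable $\phi:\OO\to[0,1]$ define
\[
\mathfrak S(\phi)=\big\{S=S^*:\ 0\le S\le S_{\phi,M}\text{ for some measurable }M:\OO\to\mathcal M\big\}.
\]
In particular $\mathfrak S(0)=\{S=S^*:0\le S\le S_0\}$. This set contains the solution operator of every energy $\|\D u\|^2+\mathcal Q(u)$, where $\mathcal Q:V\to[0,\infty]$ is a lower semicontinuous quadratic form. Examples, with nonnegative measurable weights $\kappa$, are
\[
\int\kappa(x)|u|^2,\qquad\int|\nabla^2u|^2,\qquad\iint\kappa(x,x')|u(x)-u(x')|^2\,dx\,dx' .
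\]
It also contains the solution operator of every conforming solenoidal Galerkin approximation of the Stokes system.

\begin{lem}\label{l:ocp}
Let $S_m$ be the solution operators for $(\Omega_m,K_m,\mu_m)$, and let $(\bar\theta_m,\bar u_m,\bar v_m)$ be the optimal triplets of \eqref{e:ocp}. Suppose that
\begin{equation}\label{e:conv}
\one_{\Omega_m}\ws\Theta,\qquad\sup_m\|S_m\|<\infty,\qquad\|S_mf-Sf\|_{L^2(\Omega_m)}\to0\quad\text{for all }f\in L^2(\OO)^n,
\end{equation}
where $S_m$ acts on the restriction of $f$. Then, for every $u_d$ and every $\tau>0$,
\begin{equation}\label{e:ocpconv}
\|(\bar\theta_m,\bar u_m,\bar v_m)-(\bar\theta,\bar u,\bar v)\|_{L^2(\Omega_m)}\to0,\qquad J_{\Omega_m,K_m,\mu_m}(\bar\theta_m)\to J_S(\bar\theta).
\end{equation}
\end{lem}
\begin{proof}
By \eqref{e:opt}, on $\Omega_m$ we have
\[
(\tau+S_m^2)(\bar\theta_m-\bar\theta)=(S_m-S)u_d-S_m(S_m-S)\bar\theta-(S_m-S)S\bar\theta .
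\]
The right side tends to zero, and $\tau+S_m^2\ge\tau$. This gives the convergence of the controls, and hence of the states and adjoint states. The costs converge because $\one_{\Omega_m}\ws\Theta$.
\end{proof}

\section{Convergence results}\label{s:conv}
We first record that the laminate energies can be reached from above, for finitely many fields at a time. The construction is that of \cite{FM,Av}.

\begin{lem}\label{l:lam}
Let $\Omega=\OO$, let $\phi$ and $M$ be measurable, and let $u_1,\dots,u_r\in X_{\phi,M}$. There are particle sets $K_m$ with $\one_{K_m}\ws\phi$, and fields $u_i^m\in V_{K_m}$ with $u_i^m\to u_i$ in $L^2$, such that, uniformly in $c\in\R^r$,
\[
\Big\|\D\sum c_iu_i^m\Big\|^2\le\En_{\phi,M}\Big(\sum c_iu_i\Big)+o(1)|c|^2 .
\]
\end{lem}
\begin{proof}
\textbf{Step 1: One cell.}
Let $\phi\in(0,1)$ and $M=\sum_{j=1}^p\nu_j\Pi(k_j)$ be constant, with $\nu_j>0$, $\sum\nu_j=1$, and $M$ invertible. Put $\phi_j=1-(1-\phi)\sum_{i\le j}\nu_i$. For $d=(d_1,\dots,d_p)$ with $d_i\perp k_i$, put $\xi_j=\sum_{i\le j}d_i\otimes k_i$.

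We claim the following for each $j$ and each $\delta>0$. There are a particle set $K$ in the open unit cube $Q$ and a solenoidal field $w\in H_0^1(Q)^n$, with $K$ independent of $d$ and $w$ linear in $d$, such that
\[
\big||K|-\phi_j\big|\le\delta,\qquad\xi_j+\nabla w=0\text{ in }K,\qquad
\int_Q|\D w|^2\le\frac{\phi_j}{1-\phi}\sum_{i\le j}\frac{|[d_i\otimes k_i]|^2}{\nu_i}+\delta|d|^2 .
\]
For $j=0$, take $w=0$ and one particle that almost fills $Q$. For the inductive step let $\vartheta=\phi_j/\phi_{j-1}$. Let $\gamma$ be a periodic $W^{2,\infty}$ function with $\gamma''=-1$ on an interval occupying the fraction $\vartheta$ of the period, and $\gamma''=\vartheta/(1-\vartheta)$ on the rest. The mean of $(\gamma'')^2$ is $\vartheta/(1-\vartheta)=\phi_j/((1-\phi)\nu_j)$. Take $\zeta\in C_c^\infty(Q;[0,1])$ equal to one on a cube that almost fills $Q$, and put
\[
w'=\dv\big(\zeta\,\varepsilon^2\gamma(x\cdot k_j/\varepsilon)\,d_j\wedge k_j\big).
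\]
Then $\nabla w'=\zeta\gamma''d_j\otimes k_j+O(\varepsilon|d|)$, with no error inside that cube. So $\xi_j+\nabla w'=\xi_{j-1}$ on an open set of measure close to $\vartheta$. Almost fill this set with finitely many disjoint cubes, and add to $w'$ a rescaled copy of the previous field in each of them. The cross terms in the energy vanish, because $\nabla w'$ is constant on each cube. Since $\vartheta\phi_{j-1}=\phi_j$, the claim follows.

Given a trace-free matrix $\xi$, choose $d_j$, linearly in $\xi$, so that $[d_j\otimes k_j]=\nu_j\Pi(k_j)M^{-1}[\xi]$. Then $[\xi_p]=[\xi]$. The claim for $j=p$ gives a set $K$ and fields $w_\xi$ with
\begin{equation}\label{e:cell}
\big||K|-\phi\big|\le\delta,\qquad[\xi]+\D w_\xi=0\text{ in }K,\qquad\int_Q|\D w_\xi|^2\le W(\phi,M;[\xi])+\delta|\xi|^2,
\end{equation}
for any prescribed $\delta>0$.

\step{Step 2: Regular data.}
Suppose that $(\phi,M)$ is constant on the cubes of a dyadic grid, with values as in Step 1. Then $\En_{\phi,M}$ is continuous on $V$, so we may assume that the $u_i$ are smooth and compactly supported. In each dyadic cube of small side $h$ contained in $\OO$, put a rescaled copy of the corresponding set $K$.

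Let $u=\sum c_iu_i$, let $x_0$ be the lowest corner of such a cube, and let $\xi=\nabla u(x_0)$. Let $\Psi$ be the potential \eqref{e:pot} of $u-u(x_0)-\xi(x-x_0)$. Take $\zeta\in C_c^\infty(Q)$ equal to one near $K$. In the cube, replace $u$ by
\[
u+h\,w_\xi\Big(\frac{x-x_0}h\Big)-\dv\Big(\zeta\Big(\frac{x-x_0}h\Big)\Psi\Big).
\]
The new field is solenoidal, is linear in $c$, and is annihilated by $\D$ on the particles. The last term has gradient $O(h|c|)$. Use \eqref{e:cell}, and let first $h\to0$ and then $\delta\to0$. This proves the lemma for such data.

\step{Step 3: General data.}
Let $M_\delta=(1-\delta)M+\delta M_0$, and let $\phi_\delta$ be the truncation of $\phi$ to $[\delta^2,1-\delta^2]$. Treating the cases $\phi\ge\delta^2$ and $\phi<\delta^2$ separately gives
\[
W(\phi_\delta,M_\delta;\xi)\le(1-\delta)^{-1}W(\phi,M;\xi)+C\delta|\xi|^2 .
\]
For fixed $\delta$, the dyadic averages of $(\phi_\delta,M_\delta)$ are covered by Step 2. They converge almost everywhere, and their energies converge by dominated convergence. A diagonal argument finishes the proof.
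\end{proof}

\begin{thm}\label{t:main}
Let $n\ge2$, $\D\in\{\nabla,e\}$ and $\Omega=\OO$, and let $\phi:\OO\to[0,1]$ be measurable. For a bounded operator $S$ on $L^2(\OO)^n$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are particle sets $K_m$ with $\one_{K_m}\ws\phi$, and viscosities $\mu_m\to\infty$, such that $S_{K_m,\mu_m}f\wk Sf$ for every $f$.
\item $S\in\mathfrak S(\phi)$.
\end{enumerate}
The convergence in (i) then holds in operator norm, and the solutions of \eqref{e:ocp} converge to those of \eqref{e:lim}, with $\Theta=1$, in the sense of \eqref{e:ocpconv}.

Given $S\in\mathfrak S(\phi)$, the $\mu_m$ can be chosen all finite or all infinite. If $n\in\{2,3\}$, the particles can be chosen to be balls. If moreover $\phi=0$, the balls of each $K_m$ can be chosen with equal radii.
\end{thm}
\begin{proof}
If (i) holds, Theorem \ref{t:bound} gives (ii). Applied to every subsequence, it also gives convergence in norm. Lemma \ref{l:ocp} then gives \eqref{e:ocpconv}.

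Conversely, let $0\le S\le S_{\phi,M}=jj^*$. The form $j^*f\mapsto\langle Sf,f\rangle$ is well defined on the range of $j^*$, which is dense in $X_{\phi,M}$, and it is bounded by the square of the norm. So $S=jTj^*$ with $0\le T\le I$ on $X_{\phi,M}$.

Compress $(1-\delta)T$ to large finite-dimensional subspaces and diagonalize. Since $j$ is compact, this shows that $S$ is a norm limit of operators $\sum_{i=1}^ru_i\otimes u_i$ for which
\[
\En_{\phi,M}\Big(\sum c_iu_i\Big)\le(1-\delta)|c|^2\qquad\text{for all }c\in\R^r,
\]
where $\delta>0$ depends on the operator. By a diagonal argument it suffices to treat one such operator.

Take $K_m$ and $u_i^m$ from Lemma \ref{l:lam}. For large $m$, the $u_i^m$ satisfy the hypothesis of Lemma \ref{l:rank}. Hence there are particle sets $K_m'\supset K_m$ with
\[
|K_m'\setminus K_m|\le\frac1m,\qquad\Big\|S_{K_m',\infty}-\sum u_i^m\otimes u_i^m\Big\|\le\frac1m .
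\]
Then $\one_{K_m'}\ws\phi$ and $S_{K'_m,\infty}\to\sum u_i\otimes u_i$ in norm. This proves (i) with $\mu_m=\infty$.

For $n\in\{2,3\}$, apply Lemma \ref{l:balls} to each set of the resulting sequence. Use its first option if $\phi=0$ and its second option otherwise. Finally, $S_{K,\mu}\to S_{K,\infty}$ in norm for each fixed $K$, so the viscosities can be made finite.
\end{proof}

With Neumann holes the upper bound disappears, and so does incompressibility.

\begin{thm}\label{t:holes}
Let $n\ge2$, $\D\in\{\nabla,e\}$ and $\Theta\in(0,1]$. Let $S$ be any bounded nonnegative self-adjoint operator on $L^2(\OO)^n$. There are perforated domains $\Omega_m$, particle sets $K_m\subset\Omega_m$ with $|K_m|\to0$, and finite viscosities $\mu_m\to\infty$ for which \eqref{e:conv} holds. Consequently \eqref{e:ocpconv} holds for every $u_d$ and every $\tau>0$.
\end{thm}
\begin{proof}
\textbf{Step 1: A very soft perforation.}
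Let $m\ge3$, and let $Q_j$ be the grid cubes of side $1/m$ contained in $\OO$. Let $P_m$ be the orthogonal projection onto the fields that are constant on each $Q_j$ and zero elsewhere. Put $\Theta_m=\Theta(1-2/m)$. Let $Q_j'\subset Q_j''$ be the open cubes concentric with $Q_j$ of volumes $\Theta_m|Q_j|$ and $(1-1/m)|Q_j|$. Write $\chi_m$ for the indicator of $\bigcup Q_j'$.

The $j$-th hole is the closed shell $\overline{Q_j''}\setminus Q_j'$ with one straight channel of width $t$ removed, through the middle of a face. The resulting set $\Omega_m$ is a perforated domain.

For $c\in\R^n$, start from the field $\zeta c$, where $\zeta\in C_c^\infty(Q_j'')$ equals one near $\overline{Q_j'}$ and does not depend on $t$. By Bogovski\u\i's lemma on the full open shell, there is an $H^1_0$ field $z$ whose divergence equals $c\cdot\nabla\zeta$ in the channel and a suitable constant in the hole. Its $H^1$ norm tends to zero as $t\to0$. The restriction of $\zeta c-z$ to $\Omega_m$ belongs to $V(\Omega_m)$. It equals $c$ in $Q_j'$ and zero outside $Q_j''$, and its $H^1$ norm in the channel tends to zero.

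Summing over $j$ gives a linear map $R_t$ from the range of $P_m$ into $V(\Omega_m)$ such that, for fixed $m$,
\[
\|\nabla R_tg\|_{L^2(\Omega_m)}+\|R_tg-\chi_mg\|_{L^2(\Omega_m)}\to0\qquad\text{as }t\to0 .
\]

\step{Step 2: Adding the particles.}
Write $P_mSP_m=\sum g_i\otimes g_i$ with $g_i$ in the range of $P_m$. Put $v_i=\Theta_m^{-1/2}R_tg_i$ and
\[
T_m=\Theta_m^{-1}\chi_mP_mSP_m\chi_m .
\]
Choose $t$ so small that the channels have total measure at most $1/m$, the $v_i$ satisfy the hypothesis of Lemma \ref{l:rank} with $K=\emptyset$, and $\|\sum v_i\otimes v_i-T_m\|\le1/m$. That lemma, followed by the choice of a large finite $\mu_m\ge m$, gives $K_m$ with $|K_m|\le1/m$ and $\|S_m-T_m\|\le2/m$ on $L^2(\Omega_m)^n$.

Since $\|P_m\chi_m\|^2\le\Theta_m$, we have $\|T_m\|\le\|S\|$. The operators $\Theta_m^{-1}P_m\chi_m$ are uniformly bounded, and they converge to the identity on continuous compactly supported fields. They therefore converge strongly to the identity, as does $P_m$. Thus $T_mf-\chi_mSf\to0$ in $L^2$. Finally $\one_{\Omega_m}-\chi_m\to0$ in measure and $\chi_m\ws\Theta$. This proves \eqref{e:conv}, and Lemma \ref{l:ocp} applies.
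\end{proof}

As a last consequence, the problem in which the suspension is optimized together with the control reduces to a minimization over the state alone. Its value does not depend on the volume allowed for the particles.

\begin{cor}
For every perforated domain $\Omega$ and every $\delta>0$,
\[
\inf_{|K|\le\delta,\ \mu,\ \theta}J_{\Omega,K,\mu}(\theta)=\inf_{u\in V}\Big\{\frac12\|u-u_d\|^2+\frac\tau2\,\frac{\|\D u\|^4}{\|u\|^2}\Big\},
\]
where the norms are taken on $\Omega$ and the quotient is zero for $u=0$.
\end{cor}
\begin{proof}
Every state satisfies $\|\D u\|^2\le\langle\theta,u\rangle\le\|\theta\|\|u\|$, which gives one inequality. Conversely, $u=0$ is reached with $\theta=0$. For $u\ne0$, apply Lemma \ref{l:rank} with $K=\emptyset$ to $v=u/\|\D u\|$. The control $\theta=\|\D u\|^2u/\|u\|^2$ satisfies $(v\otimes v)\theta=u$ and has the required norm.
\end{proof}

\section{Conclusions}
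We have identified all limits of the stationary Stokes system with rigid or increasingly viscous particles at a prescribed local concentration, together with the limits of the tracking problem. Apart from symmetry and nonnegativity, the laminate bound is the only restriction, also in the plane. When Neumann holes are added, every bounded nonnegative self-adjoint operator is reached. In particular, in dimensions two and three, a small volume fraction of identical balls implies nothing about the limit operator beyond $0\le S\le S_0$. Hypotheses on clustering, such as those in \cite{GH,DG}, are thus needed even for the limit to be a differential equation.

The constructions use very narrow gaps and unbounded contrast, and the particle positions are frozen. We make no claim about rates or about persistence under transport by the flow. The closure for identical balls at positive concentration, and the closure with holes at bounded contrast, are not determined here.

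\end{document}
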